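# The exact minimax efficiency loss of sequential design for nonparametric inference

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Batch-sequential design; nonparametric regression; optimal design density; oracle inequality; Pinsker constant.

*MSC 2020:* Primary 62L05; secondary 62G05, 62C20.

**Abstract:** The optimal design density for nonparametric estimation depends on the unknown model, so a sequential experiment loses efficiency while learning it. For twice differentiable models, Zhao & Yao (2012) bounded this loss by $O(n^{-2/5})$, using about $n^{2/5}$ batches. We determine its minimax value, including the constant. Suppose that the optimal density is bounded away from zero, that its square root ranges over a Sobolev ball of integer order $\beta$, and that the local noise level can be estimated efficiently from nearby observations. Then the minimax expected loss over all sequential designs is asymptotic to an explicit constant times $n^{-2\beta/(2\beta+1)}$. A three-batch design attains this value without knowing the ball, and no two-batch design attains it. We verify the assumptions for location-scale and varying coefficient models with normal errors and for Poisson regression. These results concern the leading-term criterion of Zhao & Yao. For certain linear smoothers of the mean function, we also give upper bounds on the exact mean integrated squared error under the dependent sampling.

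## 1. INTRODUCTION

An experimenter who controls the inputs of an unknown model can improve a nonparametric estimate by sampling more heavily where the outputs are noisy. Since the noise level is also unknown, the experiment runs in a loop:
$$
\text{Choose inputs}\ \to\ \text{Observe outputs}\ \to\ \text{Estimate the noise level}\ \to\ \text{Choose inputs}\ \to\cdots
$$
Some efficiency is lost in comparison with an oracle who knows the noise level from the start. This article asks how much must be lost, and how often the loop must be run.

Optimal designs for kernel regression go back to Müller (1984). Cheng, Hall, & Titterington (1998) and Panknin, Müller, & Nakajima (2021) gave sequential procedures for local polynomial smoothing. Efromovich (2008) showed that a sequential design can match the oracle's sharp minimax risk in heteroscedastic regression, and S. Li & Zhang (2026) matched the oracle's variance up to a constant factor in a related setting. These results concern the leading term of the estimation risk. They do not identify the smallest possible gap to the oracle.

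The closest work is Zhao & Yao (2012), who quantified the gap in a general framework by the relative efficiency loss (REL). Their Theorem 2 assumes that the optimal density is learned at rate $n^{-\theta}$ and treats the pooled inputs as an independent sample. It gives $\mathrm{REL}=O(1/\ell_n+n^{-\theta})$ with $\ell_n$ batches. In their applications $\theta=2/5$, so the best bound is $O(n^{-2/5})$ and needs $\ell_n$ of order $n^{2/5}$. They give no minimax lower bound.

More is known about related allocation problems. J. Zhao (2023) obtained rates for multi-stage allocation between two groups, and Carpentier & Munos (2012) for stratified integration. Aznag, Cummings, & Elmachtoub (2026) related lower bounds for finitely many groups to the Fisher information about their variances. For treatment effects with covariates, J. Li & Simchi-Levi (2026) found the minimax second-order rate up to logarithmic factors, using logarithmically many batches. We know of no earlier exact constant for the efficiency loss when the unknown allocation is a smooth function.

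Our main purpose is to find this constant for the criterion of Zhao & Yao. We assume that the optimal density is bounded away from zero, that its square root ranges over a Sobolev ball of integer order $\beta$, and that an efficient local estimator of the noise level exists (Assumptions 1–2). We then prove three things.

- The minimax expected REL over all sequential designs is asymptotic to an explicit multiple of $n^{-2\beta/(2\beta+1)}$. For $\beta=2$ the order is $n^{-4/5}$.
- One three-batch design attains this value for every such ball.
- Two batches cannot attain it.

All expectations refer to the actual dependent experiment.

Several of our tools are borrowed. Using a later batch to correct earlier ones is familiar from stratified sampling (Étoré & Jourdain, 2010; J. Zhao, 2023). The constant comes from the filtering problem of Pinsker (1980). Our smoother is a version of blockwise shrinkage (Efromovich & Pinsker, 1996; Cavalier & Tsybakov, 2001), with polynomials added to handle the boundary (Eubank & Speckman, 1990). The lower bound uses the van Trees method (Gill & Levit, 1995; Belitser & Levit, 1995). The additional difficulty here is that the design is both the quantity being judged and the source of the information about it.

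Section 2 presents the design and the main theorems, and Section 3 verifies the assumptions in examples. Section 4 treats the exact mean integrated squared error (MISE). Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Optimal Design and Relative Efficiency Loss

A model specifies the law of the output $Y$ for each input $x\in[0,1]$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and let $H^\beta$ be the Sobolev space of order $\beta$ on $[0,1]$, without boundary conditions.

Zhao & Yao (2012) consider estimates whose mean squared error, with bandwidth $b$ and design density $f$, has leading term $b^4\rho(x)+W(x)/\{nbf(x)\}$. At the best bandwidth, the leading term of the MISE is proportional to $(\int W/f)^{4/5}$. The optimal density is therefore $f^*=\sqrt W/\int\sqrt W$, and the relative efficiency loss of $f$ is
$$
\mathrm{REL}(f)=1-\Big(\int f^{*2}/f\Big)^{-4/5}\in[0,1].\tag{1}
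$$

A *sequential design* draws $X_i$ from a density $f_i$ that may depend on all earlier observations. Given $X_i$ and the past, $Y_i$ follows the model. The design has $\ell$ *batches* if the observations form $\ell$ consecutive groups, with the size and densities of each group determined by the earlier groups. As in Zhao & Yao (2012), we evaluate the pooled density $\bar f=n^{-1}\sum_i f_i$. It is random, and our criterion is $E\,\mathrm{REL}(\bar f)$.

We work with $g=\sqrt{f^*}$, which is proportional to $W^{1/4}$. For a positive function $v$, put
$$
D(v)=\int(g^2/v-v)^2=\int(v-g)^2(1+g/v)^2 .
$$
Since $\|v\|^2+\int g^4/v^2=2+D(v)$, we have $\|v\|^2\int g^4/v^2\le\{1+D(v)/2\}^2$. Hence
$$
\mathrm{REL}\big(v^2/\|v\|^2\big)\le\tfrac45D(v),\qquad \mathrm{REL}(f)=1-\{1+D(\sqrt f)\}^{-4/5}.\tag{2}
$$
Near the optimum, the loss is thus about $\frac{16}5\|\sqrt f-g\|^2$. This quadratic behaviour, also visible in Theorem 3 of Zhao & Yao, already gives an elementary improvement of the rate.

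**Proposition 1.** *Suppose that $f^*$ is bounded and $f^*\ge\lambda$ for a known $\lambda\in(0,1)$. Suppose that $\lfloor\lambda n\rfloor$ uniform inputs yield an estimate with $E\|\hat f-f^*\|^2=O(n^{-2\theta})$. Then a two-batch design has $E\,\mathrm{REL}(\bar f)=O(n^{-2\theta})$.*

The harder questions are whether a fully sequential design can do better, and what the best constant is.

### 2.2. Three-Batch Sequential Design

Let $\mathcal M$ be a class of models. We require that $W^{1/4}$ can be estimated, up to a constant factor, from observations in a short interval.

**Assumption 1.** There are a constant $A$ and known nonnegative statistics $T_r$ with the following property. Each model in $\mathcal M$ has an absolutely continuous $g$, a number $c>0$ and functions $\tau,\omega$ such that $g$ and $\tau$ take values in $[A^{-1},A]$, $|g'|\le\omega$ and $\|\omega\|\le A$. Let $S=T_r/c$ be computed from $r\ge A$ independent observations whose inputs are uniform on an interval $I$ of length $|I|\le1/A$. Then, for $x\in I$,
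$$
|ES-g(x)|\le\frac Ar+\int_I\omega,\qquad E(S-ES)^8\le\frac A{r^4},\qquad 4r\,\mathrm{var}(S)=g^2(x)\tau(x)+o(1).\tag{3}
$$
The $o(1)$ term is uniform in $x$, $I$ and the model as $r\to\infty$ and $|I|\to0$.

Thus $\tau(x)$ is the asymptotic variance per observation for estimating $\log\sqrt{W(x)}$. Write $\bar\tau=\int\tau$.

Let $\delta=1/\log n$, and divide $[0,1]$ into $M=\lceil\sqrt n\rceil$ equal cells $I_1,\dots,I_M$. Inputs assigned to a cell are drawn uniformly from it. Let $\phi_k(x)=\sqrt2\cos(\pi kx)$, $k_0=\lceil\log n\rceil$ and $k_l=\lceil(1+\delta)k_{l-1}\rceil$. Let $L$ be the first index with $k_L\ge M$, so that $L=O(\log^2n)$. Denote by $\Pi_l$ the orthogonal projection onto the span of $\phi_1,\dots,\phi_{k_l}$ and the polynomials of degree at most $k_0$. Put $P_0=\Pi_0$ and $P_l=\Pi_l-\Pi_{l-1}$. For large $n$ the design is as follows.

**(P1)** Assign $r=\lfloor\delta^2n/M\rfloor$ inputs to each cell. Let $S_j$ be the value of $T_r$ in $I_j$, and let $p_j=S_j^2/\sum_iS_i^2$. If the sum is zero or $\min_jp_j<\delta/M$, spread the remaining inputs as evenly as possible over the cells and stop.

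**(P2)** Assign to $I_j$ two subsamples, each of size $r_j=\lfloor(1-6\delta)np_j/2\rfloor$. Let $S_j'$ and $S_j''$ be the two values of $T_{r_j}$. Let $Z$ and $\tilde Z$ be the step functions equal to $(S_j'+S_j'')/2$ and $(S_j'-S_j'')/2$ on $I_j$. Compute
$$
\hat g=\sum_{l=0}^L\Big(1-\frac{\|P_l\tilde Z\|^2}{\|P_lZ\|^2}\Big)_+P_lZ,
$$
omitting terms with $P_lZ=0$.

**(P3)** Let $u_j$ be the point of $[(1-\delta)S_j,(1+\delta)S_j]$ nearest to the average of $\hat g$ over $I_j$. Round the numbers $nu_j^2/\sum_iu_i^2$ up or down to integers $N_j$ with sum $n$. Assign $N_j-r-2r_j$ further inputs to $I_j$.

Three features deserve comment. First, (P3) is always feasible for large $n$. Indeed $u_j^2/\sum_iu_i^2\ge(1-4\delta)p_j$, so
$$
N_j-r-2r_j\ge2\delta np_j-1-\delta^2n/M\ge\delta^2n/M-1\ge0 .
$$
Second, almost all observations fall in the second batch and are used to learn $g$, yet the small third batch suffices to correct the allocation. Third, $\tilde Z$ has the same covariance as the noise in $Z$, so the design needs neither $\tau$ nor any smoothness parameter.

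**Theorem 1.** *Under Assumption 1, the design (P1)–(P3) satisfies*
$$
E\,\mathrm{REL}(\bar f)\le\Big\{\frac{16}5+o(1)\Big\}\sum_{k\ge1}\Big\{(1-\lambda_k)^2\theta_k^2+\lambda_k^2\frac{\bar\tau}{4n}\Big\}+O\Big(\frac{\log^2n}n\Big).\tag{4}
$$
*The bound is uniform over $\mathcal M$, over nonincreasing sequences $\lambda_k\in[0,1]$, and over representations $g=p+\sum_{k\ge1}\theta_k\phi_k$ in which $p$ is a polynomial of degree at most $\log n$.*

The sum in (4) is the risk of a linear filter in white noise of variance $\bar\tau/(4n)$. The design density does not enter this noise level. By (3), the variance per observation is $g^2\tau/4$, while the optimal design supplies observations at rate $ng^2$, and the two factors $g^2$ cancel.

### 2.3. Minimax Efficiency Loss

Fix an integer $\beta\ge1$, a number $Q>0$ and a positive $g_0\in H^\beta$ with $\|g_0\|=1$. Let
$$
\mathcal G=\{g\in H^\beta:\ \|(g-g_0)^{(\beta)}\|^2\le Q\}.
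$$
The choice $g_0=1$ gives the usual Sobolev ball. The next assumption says that $\mathcal M$ is rich enough near $g_0$ and that $T_r$ is efficient in some submodel.

**Assumption 2.** Every model in $\mathcal M$ has $g\in\mathcal G$. For some $t_0>0$ there are output densities $q(y\mid x,t)$, $|t|\le t_0$, with respect to a common measure, such that:

(i) $q$ is positive and continuously differentiable in $t$. The score for $t$ has mean zero, and its variance $J(x,t)$ is positive, finite and continuous.

(ii) Let $h$ be infinitely differentiable, with $t_h=2\log(1+h/g_0)$ well defined, $|t_h|\le t_0$ and $(g_0+h)/\|g_0+h\|\in\mathcal G$. Then the model $q\{\cdot\mid x,t_h(x)\}$ belongs to $\mathcal M$, and it has $g=(g_0+h)/\|g_0+h\|$ and $\tau(x)=1/J\{x,t_h(x)\}$.

For each model define
$$
\Lambda_n=\frac{16}5\{(2\beta+1)Q\}^{1/(2\beta+1)}\Big\{\frac{\beta\,\bar\tau}{4\pi(\beta+1)\,n}\Big\}^{2\beta/(2\beta+1)}.\tag{5}
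$$

**Theorem 2.** *Under Assumptions 1–2,*
$$
\lim_{n\to\infty}\ \inf\ \sup_{\mathcal M}\frac{E\,\mathrm{REL}(\bar f)}{\Lambda_n}=1,
$$
*where the infimum is over all sequential designs with $n$ observations. The design (P1)–(P3) attains the limit.*

The competing designs may know $\mathcal M$ and may adapt after every observation. The design (P1)–(P3) adapts twice and uses none of $\beta$, $Q$ and $g_0$. The constant does not depend on the centre $g_0$ except through $\bar\tau$.

**Theorem 3.** *Under Assumptions 1–2, if the infimum is restricted to designs with at most two batches, then*
$$
\liminf_{n\to\infty}\ \inf\ \sup_{\mathcal M}\frac{E\,\mathrm{REL}(\bar f)}{\Lambda_n}>1 .
$$

Three is therefore the smallest number of batches that attains the minimax loss.

## 3. APPLICATIONS IN NONPARAMETRIC INFERENCE

Assumption 1 holds when $W$ is a smooth function of conditional moments.

**Proposition 2.** *Suppose that $W^{1/4}(x)$ is proportional to $\Phi\{\vartheta(x)\}$, where $\vartheta(x)=E\{\psi(Y)\mid X=x\}$ and the vector function $\psi$ and the function $\Phi$ are known. Assume that $0\le\Phi(v)\le C(1+|v|)$, and that $\Phi$ is positive and twice continuously differentiable near a compact set containing all values of $\vartheta$. Assume also, uniformly over $\mathcal M$, that $\vartheta$ is bounded in $H^1$, that $E\{|\psi(Y)|^8\mid X=x\}$ is bounded, that $\Sigma(x)=\mathrm{cov}\{\psi(Y)\mid X=x\}$ is equicontinuous, and that*
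$$
\tau=4\,\nabla\Phi(\vartheta)^T\Sigma\,\nabla\Phi(\vartheta)/\Phi^2(\vartheta)
$$
*is bounded away from zero. Then Assumption 1 holds with $T_r=\Phi\{r^{-1}\sum_{i\le r}\psi(Y_i)\}$.*

The expressions for $W$ used below are from Section 3 of Zhao & Yao (2012). For Assumption 2, each class is restricted to $g\in\mathcal G$, and its other bounds are taken wide enough to contain the stated submodel.

### 3.1. Inference for Mean, Variance, Distribution and Quantile Functions

Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\varepsilon$ is independent of $X$, $E\varepsilon=0$ and $E\varepsilon^2=1$. Then $f^*\propto\sigma^\gamma$, with $\gamma$ given in Table 1. Assume that $\mu$ and $\sigma$ are bounded in $H^1$, that $E\varepsilon^{16}$ is bounded, and that $\sigma$ and $\kappa=\mathrm{var}(\varepsilon^2)$ are bounded away from zero. Proposition 2 applies with $\psi(Y)=(Y,Y^2)$ and $\Phi(v)=(v_2-v_1^2)_+^{\gamma/4}$, and it gives $\tau=\gamma^2\kappa/4$.

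TABLE 1: The value of $\bar\tau$ in the location-scale model.

| Target | $\gamma$ | $\bar\tau$ |
|---|---|---|
| Conditional mean or quantile | $1$ | $\kappa/4$ |
| Conditional variance | $2$ | $\kappa$ |
| Conditional distribution function | $1/2$ | $\kappa/16$ |

For Assumption 2, take $\mu=0$, $\sigma^\gamma=g_0^2e^t$ and normal errors. Then $J=2/\gamma^2=1/\tau$. Thus Theorems 2–3 hold whenever the admitted error laws include the normal law. A symmetric $\varepsilon$ whose square is gamma distributed with variance $\kappa$ gives $J=4/(\gamma^2\kappa)$, so the constant is also sharp over error laws with any fixed $\kappa$.

For the mean function with normal errors and $\beta=2$, the minimax loss is
$$
\Lambda_n=\tfrac{16}5(5Q)^{1/5}(12\pi n)^{-4/5}\approx0.242\,Q^{1/5}n^{-4/5}.
$$

### 3.2. Inference for Varying Coefficient Models

Let $Y=\mathbf U^T\boldsymbol\alpha(X)+\sigma(X)\varepsilon$, so that $f^*\propto\sigma$. Assume that $\mathbf U$ is independent of $(X,\varepsilon)$ and has a fixed law with sixteen moments and nonsingular $E(\mathbf U\mathbf U^T)$. Let $\boldsymbol\alpha$ be bounded in $H^1$, with $\sigma$ and $\varepsilon$ as above. Constant components of $\boldsymbol\alpha$ give the partially linear model.

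Regard $(\mathbf U,Y)$ as the output, and let $\psi$ be its matrix of pairwise products. Let $\Phi^4$ be the least-squares residual variance on positive definite matrices, and zero elsewhere. The derivative of $\Phi^4$ in the direction $\psi$ is $\{Y-\mathbf U^T\boldsymbol\alpha(x)\}^2$, so $\tau=\kappa/4$. The normal submodel again verifies Assumption 2.

### 3.3. Inference for Poisson Regression

Let $Y$ be Poisson with mean $\mu(x)$, where $\mu$ is bounded in $H^1$ and bounded away from zero. For the mean function, $W\propto\mu$. Taking $\psi(Y)=Y$ and $\Phi(v)=|v|^{1/4}$ gives $\tau=1/(4\mu)$. The submodel $\mu=g_0^4e^{2t}$ has $J=4\mu$. Theorems 2–3 therefore hold with $\bar\tau=\int(4\mu)^{-1}$.

## 4. EXACT MEAN INTEGRATED SQUARED ERROR

Criterion (1) comes from a leading term derived for independent inputs. One may ask whether dependence destroys gains as small as $\Lambda_n$. We give two upper bounds for the mean function which show that it need not.

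Consider $\hat m(x)=\sum_jK_j(x)\bar Y_j$, where $\bar Y_j$ is the mean output in $I_j$ and the weight functions $K_j$ are nonrandom. Let $a_j=\|K_j\|>0$, and let $m_j$ and $\sigma_j^2$ be the mean and variance of an output from $I_j$. With nonrandom counts $N_j$, the MISE is exactly $B+\sum_ja_j^2\sigma_j^2/N_j$, where $B=\|\sum_jK_jm_j-\mu\|^2$. By the Cauchy–Schwarz inequality, every nonrandom allocation has MISE at least
$$
B+V^*,\qquad V^*=n^{-1}\Big(\sum_ja_j\sigma_j\Big)^2,
$$
even if it is chosen with knowledge of the model.

**Theorem 4.** *In Section 3.1 let $\gamma=1$ and $g\in\mathcal G$, and let the errors be normal. Run (P1)–(P3) with each input placed at the midpoint of its cell. If $a_1=\dots=a_M$, then, uniformly,*
$$
E\|\hat m-\mu\|^2\le B+V^*\big[1+\{\tfrac54+o(1)\}\Lambda_n\big].
$$

The norms $a_j$ are equal for a periodic kernel smoother. Under the usual optimal balance $V^*/(B+V^*)\to4/5$, the exact relative loss is at most $\{1+o(1)\}\Lambda_n$. The proof uses the independence of normal sample means and variances, as in Stein (1945).

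For general errors, sample splitting preserves the rate. Splitting was used in batch experiments by H. Li & Owen (2023), and three-way splitting in estimation by Fisher & Fisher (2023). Suppose that $A^{-1}\le\sigma_j^2\le A$ and $a_j\le Aa_k$ for all $j,k$ and a known $A$. Let $n$ be divisible by three, and form three groups of $n/3$ observations, indexed by $i$ modulo 3.

In the first batch, give each group $\lfloor n/(3A^2M)\rfloor$ inputs in every cell. Apply one estimation rule to each group to obtain $\hat\sigma_{ij}\in[A^{-1/2},A^{1/2}]$. In the second batch, raise the count of group $i$ in $I_j$ to
$$
\frac n3\,\frac{a_j\hat\sigma_{i+1,j}}{\sum_ka_k\hat\sigma_{i+1,k}},
$$
rounded up or down so that the total is $n/3$. Let $\bar Y_j$ be the average of the three group means in $I_j$.

**Theorem 5.** *For this two-batch design and $n\ge3A^2M$, there is a constant $C$ depending only on $A$ such that*
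$$
E\|\hat m-\mu\|^2\le B+V^*\Big[1+\frac CM\sum_jE(\hat\sigma_{1j}-\sigma_j)^2+\frac Cn\Big].
$$

A root mean squared error $O(n^{-\theta})$ in the first batch, with $\theta\le1/2$, thus gives an exact relative loss of at most $O(n^{-2\theta})$.

We do not prove a lower bound for the exact MISE; Theorems 2–3 concern criterion (1). The tuning of (P1)–(P3) is chosen for the asymptotic analysis, and we make no claim about small samples.

## APPENDIX

The constant $C$ may change between occurrences. It does not depend on $n$ or on the model.

*Proof of Proposition 1.* Project $\hat f$ in $L^2$ onto the closed convex set of densities that are at least $\lambda$. This does not increase its error. With $k=\lfloor\lambda n\rfloor$, draw the second batch from $(n\hat f-k)/(n-k)$. Then $\bar f=\hat f$, and (2) gives
$$
\mathrm{REL}(\bar f)\le\frac45\int\frac{(\hat f-f^*)^2}{\hat f}\le\frac4{5\lambda}\|\hat f-f^*\|^2 .\qquad\blacksquare
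$$

**Lemma 1.** *Let $e_1,\dots,e_M$ be orthonormal, $\xi=\sum x_je_j$ and $\tilde\xi=\sum\tilde x_je_j$. Suppose that each of the sequences $(x_j)$ and $(\tilde x_j)$ consists of independent centred variables, with $Ex_j^2=E\tilde x_j^2\ge1/(C_0n)$ and fourth moments at most $C_0/n^2$. For a fixed function $s$ and an orthogonal projection $P$, let $z=P(s+\xi)$ and $\hat\nu=(1-\|P\tilde\xi\|^2/\|z\|^2)_+$, with $\hat\nu=0$ if $z=0$. Then, for every $\nu\in[0,1]$,*
$$
E\|\hat\nu z-Ps\|^2\le(1-\nu)^2\|Ps\|^2+\nu^2E\|P\xi\|^2+C/n,
$$
*where $C$ depends only on $C_0$.*

*Proof.* Put $\hat V=\|P\tilde\xi\|^2$ and $R=\langle z,\xi\rangle-\hat V$. Then
$$
\|\nu z-Ps\|^2=\{\nu^2\|z\|^2-2\nu(\|z\|^2-\hat V)\}+2\nu R+\|Ps\|^2 .
$$
The expression in braces is minimized over $[0,1]$ at $\hat\nu$, and it exceeds its minimum by at least $\|z\|^2(\nu-\hat\nu)^2$. Hence, for $z\neq0$,
$$
\|\hat\nu z-Ps\|^2-\|\nu z-Ps\|^2\le2|\hat\nu-\nu||R|-\|z\|^2(\hat\nu-\nu)^2\le\min(2|R|,\,R^2/\|z\|^2).\tag{6}
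$$
The left side is zero if $z=0$.

The matrix $G_{jk}=\langle Pe_j,e_k\rangle$ has eigenvalues in $[0,1]$, and $V=E\|P\xi\|^2=E\hat V\ge\mathrm{tr}(G)/(C_0n)$. By independence, the variances of $\|P\xi\|^2$ and $\hat V$ are at most $Cn^{-2}\sum_{j,k}G_{jk}^2\le CV/n$. Also $\mathrm{var}\langle Ps,\xi\rangle\le C\|Ps\|^2/n$.

Let $b=E\|z\|^2=\|Ps\|^2+V$, which we may assume is positive. Since $ER=0$, we obtain $ER^2\le Cb/n$ and $\mathrm{var}\|z\|^2\le Cb/n$. Chebyshev's inequality gives $\mathbb P(\|z\|^2<b/2)\le C/(nb)$. The left side of (6) therefore has expectation at most
$$
2ER^2/b+2\{ER^2\,\mathbb P(\|z\|^2<b/2)\}^{1/2}\le C/n .\qquad\blacksquare
$$

*Proof of Theorem 1.* The allocation is unchanged when all $T_r$ are multiplied by a constant, so take $c=1$. Denote the sum in (4) by $\mathcal R$, and the average of $g$ over $I_j$ by $g_j$. On $I_j$ we have $|g-g_j|\le\int_{I_j}\omega$, and
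$$
\max_j\int_{I_j}\omega\le AM^{-1/2},\qquad\frac1M\sum_j\Big(\int_{I_j}\omega\Big)^2\le\frac{A^2}n.\tag{7}
$$

*Step 1: the first batch.* Let $\mathcal E$ be the event that $|S_j-g_j|\le\delta g_j/2$ for all $j$. By (3) and (7), $ES_j-g_j=o(\delta)$. Markov's inequality then gives
$$
\mathbb P(\mathcal E^c)\le CM\delta^{-8}r^{-4}=O(n^{-3/2}\log^{16}n).\tag{8}
$$
On $\mathcal E$ we have $Mp_j=g^2(x)\{1+o(1)\}$ uniformly in $j$ and $x\in I_j$. So for large $n$ the design does not stop in (P1), and $2r_jM=ng^2(x)\{1+o(1)\}$.

*Step 2: the second batch.* Condition on a first batch in $\mathcal E$. Put $s=EZ$, $\xi=Z-s$ and $e_j=\sqrt M\,\mathbf 1_{I_j}$. By (3) and (7),
$$
\|s-g\|^2\le C/n,\qquad E\langle\xi,e_j\rangle^2=E\langle\tilde Z,e_j\rangle^2=\{1+o(1)\}\frac{\tau(x)}{4n}\quad(x\in I_j).\tag{9}
$$
The corresponding fourth moments are $O(n^{-2})$, and $E\tilde Z=0$. Set $\nu_0=1$, $\nu_l=\lambda_{k_{l-1}}$ for $1\le l\le L$, and $\nu_{L+1}=0$. The operator $\mathcal B=\mathrm{Id}-\sum_{l\le L}\nu_lP_l$ has norm at most one. Applying Lemma 1 to each block gives
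$$
E\|\hat g-s\|^2\le(\|\mathcal Bg\|+\|s-g\|)^2+\sum_{l=0}^L\nu_l^2E\|P_l\xi\|^2+C(L+1)/n.\tag{10}
$$

For the bias, let $t_l=\|g-\Pi_lg\|^2\le\sum_{k>k_l}\theta_k^2$. The cosine expansion of $g$ also gives $t_L\le\|g'\|^2/(\pi k_L)^2\le C/n$. Summation by parts yields
$$
\|\mathcal Bg\|^2\le\sum_{l=1}^L\{(1-\nu_l)^2-(1-\nu_{l-1})^2\}t_{l-1}+t_L\le\sum_k(1-\lambda_k)^2\theta_k^2+C/n,
$$
because $\nu_l\ge\lambda_k$ whenever $l\le L$ and $k>k_{l-1}$.

For the variance, (9) and $\langle e_j,\phi\rangle^2\le\int_{I_j}\phi^2$ show that $E\langle\xi,\phi\rangle^2\le\{1+o(1)\}\int\tau\phi^2/(4n)$ for every $\phi$. Since $\phi_k^2=1+\phi_{2k}/\sqrt2$, Bessel's inequality gives $\sum_{k\le k_l}\int\tau\phi_k^2\le k_l\bar\tau+A\sqrt{k_l}$. The polynomials add at most $k_0+1$ dimensions, so
$$
E\|\Pi_l\xi\|^2\le\{1+o(1)\}k_l\bar\tau/(4n)+Ck_0/n .
$$
We have $k_l\le(1+2\delta)k_{l-1}$, and $\nu_l\le\lambda_k$ for $k\le k_{l-1}$. Therefore
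$$
\sum_{l=1}^L(\nu_l^2-\nu_{l+1}^2)k_l\le(1+2\delta)\sum_{k\ge1}\ \sum_{l:\,k_{l-1}\ge k}(\nu_l^2-\nu_{l+1}^2)\le(1+2\delta)\sum_k\lambda_k^2 .
$$
It follows that
$$
\sum_{l=0}^L\nu_l^2E\|P_l\xi\|^2=\sum_{l=0}^L(\nu_l^2-\nu_{l+1}^2)E\|\Pi_l\xi\|^2\le\{1+o(1)\}\frac{\bar\tau}{4n}\sum_k\lambda_k^2+\frac{Ck_0}n .
$$
Insert these bounds in (10), and absorb the terms of order $n^{-1/2}$ by $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$. This gives
$$
E\|\hat g-g\|^2\le\{1+o(1)\}\mathcal R+Cn^{-1}\log^2n .
$$

*Step 3: the third batch.* Let $u$ be the step function with values $u_j$. On $\mathcal E$ the interval in (P3) contains $g_j$. Hence $\|u-g\|\le\|\hat g-g\|+An^{-1/2}$, and $u/g\to1$ uniformly.

On $I_j$ we have $\bar f=MN_j/n$. So $v=\|u\|\sqrt{\bar f}$ satisfies $|v^2-u^2|\le\|u\|^2M/n$, and thus $|v-u|\le Cn^{-1/2}$. Removing the conditioning,
$$
E(\mathbf 1_{\mathcal E}\|v-g\|^2)\le\{1+o(1)\}\mathcal R+Cn^{-1}\log^2n.\tag{11}
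$$
On $\mathcal E$ we have $v/g\to1$ uniformly, so (2) gives $\mathrm{REL}(\bar f)\le\{\frac{16}5+o(1)\}\|v-g\|^2$. On $\mathcal E^c$ use $\mathrm{REL}\le1$ and (8). ∎

*Proof of Theorem 2.* Put $\alpha=2\beta/(2\beta+1)$ and $\epsilon^2=\bar\tau/(4n)$. Define $d\asymp n^{1/(2\beta+1)}$ by
$$
\frac{\beta\pi^{2\beta}\epsilon^2d^{2\beta+1}}{(\beta+1)(2\beta+1)}=Q.\tag{12}
$$
Then (5) reads $\Lambda_n=\frac{16}5\epsilon^2d\beta/(\beta+1)$.

*Step 1: upper bound.* For $F\in H^\beta$, expand $F^{(\beta)}$ in the sine basis if $\beta$ is odd and in the cosine basis if $\beta$ is even. Integrating $\beta$ times writes $F$ as a polynomial of degree at most $\beta$ plus $\sum\theta_k\phi_k$, with $\sum(\pi k)^{2\beta}\theta_k^2\le\|F^{(\beta)}\|^2$. Apply this to $g-g_0$ and to $g_0$.

In Theorem 1 take $\lambda_k=1$ for $k\le\sqrt d$, and $\lambda_k=\{1-(k/d)^\beta\}_+$ otherwise. Then $1-\lambda_k\le(k/d)^\beta\mathbf 1_{k>\sqrt d}$. The sum $\sum(1-\lambda_k)^2\theta_k^2$ is thus at most $Q(\pi d)^{-2\beta}$ for $g-g_0$, and it is $o(d^{-2\beta})$ for $g_0$. By (12),
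$$
\mathcal R\le\{1+o(1)\}\Big\{\frac Q{(\pi d)^{2\beta}}+\frac{2\beta^2\epsilon^2d}{(\beta+1)(2\beta+1)}\Big\}=\{1+o(1)\}\frac5{16}\Lambda_n.\tag{13}
$$
This proves the upper bound.

*Step 2: a prior.* Take any sequence of designs, and let $R_n=\sup_{\mathcal M}E\,\mathrm{REL}(\bar f)/\Lambda_n$. To bound $\liminf R_n$ from below, it suffices to consider subsequences along which $R_n$ is bounded.

Let $\tau_0=1/J(\cdot,0)$ and $\bar\tau_0=\int\tau_0$. Fix $\eta\in(0,1/4)$; constants and $o(\cdot)$ terms may now depend on $\eta$. Choose an infinitely differentiable $w>0$ with
$$
(1-\eta)\tau_0\le\bar\tau_0w^2\le\tau_0,
$$
so that $1-\eta\le\|w\|^2\le1$. Redefine $\epsilon^2=\bar\tau_0/(4n)$, and define $d$ by (12) with $(1-\eta)Q$ in place of $Q$. Sums over $k$ now run over $\eta d\le k<d$.

Let the $\zeta_k$ be independent with a common smooth, even, compactly supported density, having variance at most $1$ and Fisher information at most $1+\eta$. A smoothly truncated normal density will do. Set
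$$
\lambda_k=1-(k/d)^\beta,\qquad\theta_k=\epsilon\Big(\frac{\lambda_k}{1-\lambda_k}\Big)^{1/2}\zeta_k,\qquad h_0=\sum_k\theta_k\phi_k,\qquad h=wh_0 .
$$
Since $|\theta_k|\le C\epsilon$, we have $\sup|h|\le Cd\epsilon\to0$ and $\|h_0\|^2\le Cn^{-\alpha}$. Generate the outputs from $q\{\cdot\mid x,t_h(x)\}$, and let $g=(g_0+h)/\|g_0+h\|$. Expectations now include the prior.

Uniformly over the prior, $\sup|g/g_0-1|\le\eta_n$ for some $\eta_n\to0$. Because $h_0$ contains only frequencies $k\ge\eta d$ and $wg_0$ is fixed,
$$
\|g-g_0-h\|=\big|\,\|g_0+h\|-1\big|\le2|\langle wg_0,h_0\rangle|+\|h\|^2=o(n^{-\alpha/2}).\tag{14}
$$

We next show that $\mathbb P(g\in\mathcal G)\to1$. For $i<\beta$ we have $\|h_0^{(i)}\|\le(\pi d)^i\|h_0\|=o(1)$, so Leibniz's rule gives $\|h^{(\beta)}\|\le\|wh_0^{(\beta)}\|+o(1)$. By the Riemann–Lebesgue lemma and the definition of $d$,
$$
E\|wh_0^{(\beta)}\|^2\le\{\|w\|^2+o(1)\}\epsilon^2\pi^{2\beta}\sum_k(d^\beta k^\beta-k^{2\beta})\le(1-\eta)Q+o(1).
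$$
This squared norm is a quadratic form in at most $d$ independent centred variables $(\pi k)^\beta\theta_k$, each bounded by $Cd^{-1/2}$. Its matrix has operator norm at most $\sup w^2$, so its variance is $O(1/d)$. The claim follows because $\|g_0+h\|\to1$ and $g_0\in H^\beta$. When $g\in\mathcal G$, the model lies in $\mathcal M$ and has $\bar\tau=\bar\tau_0+o(1)$.

*Step 3: from designs to estimators.* Let $v$ be $\sqrt{\bar f}$ truncated pointwise to $[(1-\eta_n)g_0,(1+\eta_n)g_0]$. This interval contains $g$, and $(g^2/v-v)^2$ increases as $v$ moves away from $g$. Hence
$$
D(\sqrt{\bar f})\ge D(v)=\{4+o(1)\}\|v-g\|^2 .
$$
As $\|v-g\|\le2\eta_n$, (2) gives $\mathrm{REL}(\bar f)\ge\{\frac{16}5-o(1)\}\|v-g\|^2$.

Let $\hat h$ be the projection of $v-g_0$ onto an $L^2$ ball of radius $Cn^{-\alpha/2}$ that contains all values of $h$. By (14), $\|\hat h-h\|\le\|v-g\|+o(n^{-\alpha/2})$. Also $\|\hat h-h\|^2\le Cn^{-\alpha}$, so the event $g\notin\mathcal G$ contributes $o(n^{-\alpha})$ to the risk. With $\Lambda_n^0$ denoting (5) at $\bar\tau_0$,
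$$
E\|\hat h-h\|^2\le\tfrac5{16}\{R_n+o(1)\}\Lambda_n^0.\tag{15}
$$

*Step 4: information.* Suppose that $\bar f$ is determined by the first $n_1$ observations, where $n_1$ is nonrandom. This always holds with $n_1=n$. Put
$$
\varrho=\frac1{ng_0^2}\,E\sum_{i\le n_1}f_i .
$$
Let $\Psi_k$ be the derivative in $\theta_k$ of the logarithm of the joint density of the parameters and these observations. The design factors in this density do not involve the parameters. Thus $\Psi_k$ is the prior score plus
$$
\sum_{i\le n_1}\dot\ell_i\,\frac{2w(X_i)\phi_k(X_i)}{g_0(X_i)+h(X_i)},
$$
where $\dot\ell_i$ is the score for $t$ at observation $i$. Given the parameters, the summands are martingale differences. In particular, they are uncorrelated with the prior scores.

Let $\Psi=w\sum_k\lambda_k\Psi_k\phi_k$. Integration by parts in $\theta_k$ gives $E\{\langle\hat h-h,w\phi_k\rangle\Psi_k\}=\|w\phi_k\|^2$. Therefore
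$$
E\langle\hat h-h,\Psi\rangle=\Gamma,\qquad\Gamma=\sum_k\lambda_k\|w\phi_k\|^2=\{\|w\|^2+o(1)\}\sum_k\lambda_k .
$$
Define $F(z)=\int w^2(x)\{\sum_k\lambda_k\phi_k(x)\phi_k(z)\}^2\,dx$. By orthonormality,
$$
(\min w^2)\sum_k\lambda_k^2\phi_k^2(z)\le F(z)\le2d\max w^2,\qquad\int F=\sum_k\lambda_k^2\|w\phi_k\|^2.\tag{16}
$$

Uniformly, $J\{z,t_h(z)\}w^2(z)\le\{1+o(1)\}/\bar\tau_0$. So the martingale part contributes at most $\{1+o(1)\}\epsilon^{-2}\int F\varrho$ to $E\|\Psi\|^2$. The prior part contributes at most
$$
(1+\eta)\epsilon^{-2}\sum_k\lambda_k(1-\lambda_k)\|w\phi_k\|^2=(1+\eta)\epsilon^{-2}\Big(\Gamma-\int F\Big).
$$
For large $n$, the Cauchy–Schwarz inequality now gives
$$
E\|\hat h-h\|^2\ge\frac{\epsilon^2\Gamma^2}{(1+\eta)\{\Gamma-\int F(1-\varrho)\}}.\tag{17}
$$

*Step 5: conclusion.* By the Cauchy–Schwarz inequality and (2),
$$
\Big(\int|\bar f-f^*|\Big)^2\le\min\{D(\sqrt{\bar f}),4\}\le C\,\mathrm{REL}(\bar f).\tag{18}
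$$
Take $n_1=n$. Since $R_n$ is bounded, $\mathbb P(g\in\mathcal G)\to1$ and $g\to g_0$ uniformly, (18) implies $\int|\varrho-1|\to0$. By (16), $\int F(1-\varrho)=o(d)$. Finally, $\sum_k\lambda_k\ge d\{\beta/(\beta+1)-\eta-o(1)\}$. Comparing (15) and (17) gives
$$
\liminf R_n\ge c(\eta),\qquad c(\eta)=\frac{(1-\eta)^{1+1/(2\beta+1)}(1-2\eta)}{1+\eta}.
$$
Let $\eta\to0$. ∎

*Proof of Theorem 3.* Repeat Steps 2–4 with $n_1$ equal to the size of the first batch, which determines $\bar f$. Now $\varrho$ does not depend on the model, and $\varrho g_0^2\le\bar f$ always.

By Assumption 2, $\mathcal M$ contains a model with $g=g_0$ and, for a small fixed $t>0$, a model with $g=g_1\propto g_0+t\phi_1$. Since $\phi_1$ changes sign, $g_1\ne g_0$. Let $\varrho_*=\min(1,g_1^2/g_0^2)$, so that $\int(1-\varrho_*)>0$. Applying (18) in these two models gives $\int(\varrho-\varrho_*)_+\to0$.

We have $\min w^2\ge\frac34\min\tau_0/\bar\tau_0$, and $\lambda_k\ge1/2$ for $d/4\le k\le d/2$. Hence (16) and the Riemann–Lebesgue lemma give, for large $n$,
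$$
\int F(1-\varrho)\ge\int F(1-\varrho_*)-o(d)\ge c_1d\ge c_1\Gamma,
$$
where $c_1\in(0,1)$ does not depend on $\eta$ or on the designs. Then (15) and (17) give $\liminf R_n\ge c(\eta)/(1-c_1)$. Let $\eta\to0$. ∎

*Proof of Proposition 2.* Take $c=\|\Phi(\vartheta)\|$, which is bounded away from zero and infinity. Then $g=\Phi(\vartheta)/c$ and $|g'|\le C|\vartheta'|$. Let $\bar\psi$ be the sample mean and $\bar\vartheta=E\bar\psi$. For $x\in I$,
$$
|\bar\vartheta-\vartheta(x)|\le\int_I|\vartheta'|\le C|I|^{1/2}.
$$
For small $|I|$, local smoothness and linear growth give, for all $v$,
$$
|\Phi(v)-\Phi(\bar\vartheta)|\le C|v-\bar\vartheta|,\qquad|\Phi(v)-\Phi(\bar\vartheta)-\nabla\Phi(\bar\vartheta)^T(v-\bar\vartheta)|\le C|v-\bar\vartheta|^2 .
$$
The Marcinkiewicz–Zygmund inequality gives $E|\bar\psi-\bar\vartheta|^8\le Cr^{-4}$. The first two relations in (3) follow with $\omega=C|\vartheta'|$. The third follows because the Taylor remainder has second moment $O(r^{-2})$ and $r\,\mathrm{cov}(\bar\psi)=\Sigma(x)+o(1)$. The same argument applies when all inputs equal a fixed point of $I$. ∎

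*Proof of Theorem 4.* The counts depend on the outputs only through the sample variances of the subsamples in (P1) and (P2). Condition on these variances, one batch at a time. By normality, all subsample means, including those in the final batch, remain independent normal variables with their usual means and variances. Thus
$$
E\|\hat m-\mu\|^2=B+\sum_ja_j^2\sigma_j^2E(1/N_j)=B+V^*EU,\qquad U=\|g_M\|^{-4}\int g_M^4/\bar f .
$$
Here $\bar f=MN_j/n$ on $I_j$, and $g_M$ is the step function agreeing with $g$ at the midpoints. By (7), $\|g_M-g\|\le An^{-1/2}$ and $g_M/g\to1$ uniformly.

The last sentence of the preceding proof shows that (3) holds for midpoint inputs. Hence (8), (11) and (13) remain valid. On $\mathcal E$, the argument leading to (2) gives
$$
U\le\Big\{1+\frac1{2\|g_M\|^2}\int(g_M^2/v-v)^2\Big\}^2=1+\{4+o(1)\}\|v-g_M\|^2 .
$$
On $\mathcal E^c$ we still have $N_j\ge r$, so $U\le C\delta^{-2}$. Therefore $EU\le1+\{\frac54+o(1)\}\Lambda_n$. ∎

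*Proof of Theorem 5.* Each target count is at least $n/(3A^2M)$, so the second batch is feasible. Generate in advance an independent infinite sequence of outputs for each group and cell, and reveal each sequence in order. Let $N_{ij}$ and $\bar Y_{ij}$ be the final count and mean of group $i$ in $I_j$. Put $\Delta_i=\sum_jK_j(\bar Y_{ij}-m_j)$.

Condition on the sequences of groups $i+1$ and $i+2$. Then $N_{ij}$ and $\Delta_{i+1}$ are fixed, while $\Delta_i$ has mean zero and expected squared norm $\sum_ja_j^2\sigma_j^2/N_{ij}$. In particular $E\langle\Delta_i,\Delta_{i+1}\rangle=0$, and this covers all three pairs. With $q_j^*=a_j\sigma_j/\sum_ka_k\sigma_k$ and $q_j=3N_{0j}/n$, symmetry gives
$$
E\|\hat m-\mu\|^2=B+V^*\Big\{1+E\sum_j\frac{(q_j-q_j^*)^2}{q_j}\Big\}.
$$
The assumed bounds imply $q_j\ge1/(2A^2M)$ and
$$
|q_j-q_j^*|\le\frac CM\Big(|\hat\sigma_{1j}-\sigma_j|+\frac1M\sum_k|\hat\sigma_{1k}-\sigma_k|\Big)+\frac3n .
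$$
Squaring, summing and using $M^2\le4n$ completes the proof. ∎
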